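# Dimension Reduction in $\ell_1$ at Small Fixed Distortion $1+\epsilon$: the Dimension Is $n^{1-\Theta(\epsilon\log(1/\epsilon))}$

Claude

*Autonomous unpublished manuscript*

**Abstract**— Andoni, Charikar, Neiman and Nguyen proved that some $n$-point subsets of $\ell_1$ need $n^{1-O(1/\log(1/\epsilon))}$ dimensions for distortion $1+\epsilon$, and Newman and Rabinovich proved that $O(n/\epsilon^2)$ dimensions always suffice. We determine how the exponent approaches 1. For every sufficiently small fixed $\epsilon$, and all $n$ large enough in terms of $\epsilon$, the worst-case dimension is $n^{1-\Theta(\epsilon\log(1/\epsilon))}$. The lower bound is a short entropy argument. Most of the paper is devoted to the matching embedding, which shows that the factor $\log(1/\epsilon)$ cannot be removed.

**Keywords**— dimension reduction, metric embedding, flows

## 1. INTRODUCTION

A map $f$ from a metric space $(X,d)$ to $\ell_1^k$ has *distortion* at most $D$ if, after rescaling,
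$$d(x,y)/D\le\|f(x)-f(y)\|_1\le d(x,y)\qquad\text{for all }x,y\in X.$$
Let $\dim(n,\epsilon)$ be the least $k$ such that every $n$-point subset of $\ell_1$ embeds in $\ell_1^k$ with distortion $1+\epsilon$.

The analogous quantity for $\ell_2$ is $O(\epsilon^{-2}\log n)$ [8], and a recent preprint [15] gives $n^{o(1)}$ in $\ell_p$ for fixed $\epsilon$ and $1<p<\infty$. In $\ell_1$ the dimension is polynomial: Brinkman and Charikar [4] proved a lower bound of $n^{\Omega(1/D^2)}$ at distortion $D$ (see also [11]). Andoni, Charikar, Neiman and Nguyen [2] showed that $\dim(n,\epsilon)\ge n^{1-O(1/\log(1/\epsilon))}$, and Regev [16] reproved both bounds using entropy.

The best published upper bound we know is $O(n/\epsilon^2)$, due to Newman and Rabinovich [14]. Reis and Rothvoss [17] recently obtained the same bound for $n$-dimensional subspaces.

We strengthen the theorem of [2] and prove that the strengthened form is optimal, up to the constant in the exponent.

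**Theorem 1.** *There are absolute constants $c,C,\epsilon_0>0$ such that for every $0<\epsilon<\epsilon_0$ and every $n\ge n_0(\epsilon)$,*
$$n^{1-C\epsilon\log(1/\epsilon)}\le\dim(n,\epsilon)\le n^{1-c\epsilon\log(1/\epsilon)}.$$

The lower bound has an explicit form for all $n\ge4$ (Theorem 2). The upper bound is asymptotic, and we do not estimate $n_0(\epsilon)$.

### 1.1. Techniques

For the lower bound we apply Regev's argument [16], which is related to Nayak's bound for random access codes [13], to a smaller point set. The recursive cycle graph of [2] subdivides both sides of each cycle. We subdivide only one side.

For the upper bound we use *stretch*, following Charikar and Sahai [5]: we seek a random map to the line that preserves distances on average and has no large jumps. Every such map is a sum of cuts. Suppose we replace a cut by the average of $L$ copies, perturbed at $L$ different scales. Its jumps shrink by a factor $L$, while a given distance is disturbed by only $O(1)$ of the copies. This exchange produces the logarithm.

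There are two difficulties. First, the operation is repeated on $\Omega(\log n)$ scales, so it cannot expand distances by any constant factor. We implement it by monotone Boolean gates that preserve expected Hamming weight exactly.

Second, the gates help only near a small family of geodesics. We prove that each relevant point is either near such a family at many scales or can be handled by a cheap local embedding. This dichotomy is in the spirit of Bate's theorem on purely unrectifiable sets [3]. Its proof uses a pigeonhole argument over scales, as in coarse differentiation [12].

### 1.2. Organization

Section 2 collects standard tools, and Section 3 proves the lower bound. Section 4 proves the upper bound assuming the dichotomy, which is established in Section 5.

## 2. PRELIMINARIES

Logarithms are binary and norms are $L_1$ norms. The letters $c,C$ denote positive absolute constants that may change from line to line. When a pair $x,x'$ is understood, $\Delta f=f(x')-f(x)$. We use four standard facts.

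1. An $L_1$ semimetric on a finite set is a nonnegative combination of cut semimetrics.
2. A metric on at most $N$ points has a spanner with at most $CN$ edges that increases distances by a factor at most $C\log N$ [1].
3. Such a metric $d$ has a random spanning tree $\mathcal T$, with edge lengths given by $d$, such that $\mathbb E\,d_{\mathcal T}\le C\log N\cdot d$ for every pair [6], [7].
4. Given random objects $U_j$, a *Poisson sample of rate $a$* consists of $\mathrm{Poisson}(a)$ many copies of each $U_j$, all independent. Mecke's formula [10] for such a sample $Z$ is
$$\mathbb E\sum_{W\in Z}f(W,Z)=a\sum_j\mathbb Ef(U_j,Z\cup\{U_j\}).$$

The next claim converts stretch to dimension. It follows from independent sampling and the Chernoff bound.

**Claim 1.** *Let $|X|\le N$ and $s\ge1$. If a random $f:X\to\mathbb R$ satisfies $|\Delta f|\le sd$ and $\mathbb E|\Delta f|\le2d$ for all pairs, then $X$ maps into $\ell_1^{\lceil s\log^2N\rceil}$ with distances $\mathbb E|\Delta f|\pm o(d)$ as $N\to\infty$.*

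## 3. THE LOWER BOUND

Let $\mathsf H$ be the binary entropy function. The following implies the lower bound of Theorem 1.

**Theorem 2.** *For $0<\epsilon\le1$ and $n\ge4$,*
$$2\dim(n,\epsilon)+1\ge(n/4)^{1-\mathsf H(\epsilon/(1+\epsilon))}.$$

*Proof:* Let $h=\lfloor\log n\rfloor-1$. For $0\le i\le2^h$, let $p_i\in\{0,1\}^{2^h}$ be the indicator of $\{1,\dots,i\}$. For each dyadic interval $(a,b]$ of length at least 2, with midpoint $z$, add the point $q=p_a+p_b-p_z$. There are at most $n$ points.

Let $f$ embed them in $\ell_1^k$ with distortion $D=1+\epsilon$, scaled to be nonexpansive. The point $q$ is at distance $b-a$ from $p_z$, and at distance $(b-a)/2$ from $p_a$ and $p_b$. By the triangle inequality,
$$\|f(p_a)+f(p_b)-2f(p_z)\|\ge2\|f(q)-f(p_z)\|-(b-a)\ge(2/D-1)(b-a).\tag{1}$$

Choose $i\in\{1,\dots,2^h\}$ uniformly. Since $\|f(p_i)-f(p_{i-1})\|\le1$, there is a random $Y\in\{0,\pm e_1,\dots,\pm e_k\}$ with $\mathbb E[Y\mid i]=f(p_i)-f(p_{i-1})$. By (1), the laws of $Y$ conditioned on the two halves of a dyadic interval have total variation distance at least $2/D-1$.

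Thus each bit of $i-1$ can be guessed from $Y$ and the more significant bits with error probability at most $1-1/D$. Fano's inequality and the chain rule give $\log(2k+1)\ge h(1-\mathsf H(1-1/D))$. ∎

## 4. THE UPPER BOUND

### 4.1. Proof Overview

Fix a sufficiently large integer $L$, and let $N\to\infty$ through multiples of 4. Terms $o(\cdot)$ and $O_L(\cdot)$ refer to this limit. Put
$$m=\log N,\qquad T=L^2\lceil\log m\rceil,\qquad\delta=L^{-3},\qquad\alpha=\frac{\log L}{C_1L^4},$$
where $C_1$ is a large absolute constant chosen in Section 4.5. Let $d$ be the Hamming distance on $\{0,1\}^N$. We call the last $N/2$ coordinates the *padding*.

**Theorem 3.** *Let $X\subseteq\{0,1\}^N$ have at most $N$ points, all zero on the padding. Then $X$ maps into $\ell_1$ of dimension $N^{1-\alpha+o(1)}$ with distances $(1\pm CL^{-4})d$.*

Let $I$ be the set of integers in $[2\delta m,(1-2\delta)m]$. For $\ell\in I$ write $R=2^\ell$ and $r=2^{\ell-T}$.

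**Definition 1.** A *chart* at scale $\ell$ consists of:

- a set $D$ of at most $R/\sqrt m$ *discarded* coordinates, none in the padding;
- a *base point* $o$ with exactly $N/4$ ones in the padding;
- a nonempty set $\Gamma$ of at most $m$ *chains*, meaning shortest paths from $o$ to its antipode in the cube on the coordinates outside $D$.

An *atlas* at scale $\ell$ is a random set $H$, containing each coordinate independently with probability $1/R$, jointly distributed with a chart for each *cell*. The cells are the subcubes obtained by fixing the coordinates in $H$.

A point $x$ is *captured* if, outside $D$, it is within distance $6r$ of a chain in the chart of its cell. Let $g_\ell(x)$ be the probability of this event, and let $g(x)$ be its average over $\ell\in I$.

Choose a shortest path in the cube for each pair in $X$, and let the graph $G$ be their union. Call a nonempty $A\subseteq V(G)$ *small* if its Hamming diameter is at most $N^{1-\delta}$. Put $\rho_A=\max(\operatorname{diam}A,N^\delta)$, and let $\partial A$ be its edge boundary in $G$.

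The first lemma is the dichotomy.

**Lemma 2.** *Let $V\subseteq V(G)$ have at most $N^{1+\delta}$ points. There are atlases at all scales $\ell\in I$, and weights $\theta_A\ge0$ on the small sets, such that*

1. *every edge $e$ of $G$ satisfies $\sum_{A:e\in\partial A}\theta_A\rho_A\le L^{-4}$;*
2. *every $x\in V$ satisfies $\sum_{A\ni x}\theta_A\ge1$ or $g(x)\ge1/4$.*

The second lemma reduces the jumps at points that are often captured.

**Lemma 3.** *Given atlases at all scales, there are a measure $\mu$ of total mass $N$ and maps $F:\{0,1\}^N\to L_1(\mu)$ and $F^{\rm ex}:\{0,1\}^N\to L_1$, with $0\le F\le1$ and $\|F^{\rm ex}(x)\|\le N^{1-\delta}$, such that*

1. *$\|\Delta F\|+\|\Delta F^{\rm ex}\|=(1\pm CL^{-4})d$ for all pairs;*
2. *$\|(|\Delta F|-N^{-\alpha})_+\|\le Cm^{-4}$ whenever $d(x,x')=1$ and $g(x)\ge1/4$.*

We first derive the theorems from these lemmas.

### 4.2. From the Lemmas to the Theorems

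*Proof of Theorem 3:* Take the spanner of $X$ from Section 2. Let $V$ consist of the vertices on the chosen paths for spanner edges of length at most $N^\alpha$. Then $|V|\le CN^{1+\alpha}\le N^{1+\delta}$. Apply Lemmas 2 and 3.

*Splitting off the small sets.* Order the small sets by nonincreasing $\rho_A$. Define
$$S_A=\sum_{A'\text{ before }A}\theta_{A'}1_{A'},\qquad\varphi_A=\min(1,S_A+\theta_A1_A)-\min(1,S_A).$$
Switching one indicator $1_A$ changes $\varphi_A$ by at most $\theta_A$, and changes the later functions by at most $\theta_A$ in total. Hence $\sum_A|\Delta\varphi_A|\rho_A\le2L^{-4}$ on each edge of $G$.

Pick $p_A\in A$, and put $F_A=\varphi_A\cdot(F-F(p_A))$ and $F'=F-\sum_AF_A$. Then $0\le F'\le1$, and
$$\Delta F_A=\varphi_A(x)\Delta F+\Delta\varphi_A\cdot(F(x')-F(p_A)).\tag{2}$$
On an edge, the last terms have total norm at most $CL^{-4}$. Their pointwise sum has absolute value at most $N^{-\delta}$.

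Let $d_0=\|\Delta F^{\rm ex}\|+\sum_A\|\Delta F_A\|$. This is an $L_1$ semimetric of diameter at most $CN^{1-\delta}$. For pairs in $X$,
$$\|\Delta F'\|+d_0=(1\pm CL^{-4})d.\tag{3}$$
The lower estimate is the triangle inequality. The upper estimate follows by summing (2) along a shortest path.

*Embedding $F'$.* By (2), either alternative in Lemma 2 gives $\|(|\Delta F'|-2N^{-\alpha})_+\|\le Cm^{-4}$ on edges of $G$ within $V$. On spanner edges longer than $N^\alpha$ we have $|\Delta F'|\le N^{-\alpha}d$. Summing along spanner paths, every pair in $X$ satisfies
$$\|(|\Delta F'|-CmN^{-\alpha}d)_+\|\le Cm^{-3}d.$$

Take the random tree from Section 2. On each tree edge, clip the increment of $F'$ pointwise at $\pm CmN^{-\alpha}d$. Sum the clipped increments from a fixed root, and average over the tree. The resulting map $F''$ satisfies
$$|\Delta F''|\le Cm^2N^{-\alpha}d,\qquad\|\Delta F''-\Delta F'\|=o(d).$$
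Apply Claim 1 to $NF''$, evaluated at a random point of $\mu/N$.

*Embedding $d_0$.* We use random parities, as in [9]. Write $d_0$ as a weighted sum of cuts. Sample each cut at a Poisson rate equal to $a=N^{\delta-1}/m$ times its weight. The parity of the sampled cuts separates a pair with probability
$$(1-e^{-2ad_0})/2=(1-o(1))ad_0.$$
Apply Claim 1 to this parity divided by $a$. By (3), concatenating the two embeddings proves the theorem. ∎

*Proof of the upper bound in Theorem 1:* Write the given $n$-point metric $d$ as a sum of cuts $S$ with weights $w_S$. Let $\rho(S)$ be the least distance across $S$. It is attained on an edge of a fixed minimum spanning tree, so $\sum_Sw_S/\rho(S)\le n-1$.

Let $d_k$ be the contribution of the cuts with $2^k\le\rho(S)<2^{k+1}$. Their total weight is at most $2^{k+1}n$, and $d_k$ vanishes on pairs with $d<2^k$.

Put $N=4n\lceil\log n\rceil^3$. Sampling $N/2$ of these cuts gives a scaled Hamming semimetric equal to $d_k\pm o(d_k+2^k)$, which vanishes wherever $d_k$ does. Pad it and apply Theorem 3 to obtain $f_k$. Then $\sum_k\|\Delta f_k\|=(1\pm CL^{-4})d$.

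Let $q=\lceil3\log n\rceil$. Add the maps $f_k$ within each residue class modulo $q$, and concatenate the $q$ sums. For a given pair, the $q$ largest indices with $2^k\le d$ lie in different classes, and the remaining indices contribute at most $Cn2^{-q}d=o(d)$. The dimension is $n^{1-\alpha+o(1)}$. Finally take $L=\lceil(C/\epsilon)^{1/4}\rceil$. ∎

### 4.3. Simple Case: Flattening Near a Few Chains

Write $|z|$ for the *weight* of $z$, the sum of its coordinates. The basic operation makes a neighborhood of a chain depend only on weight.

**Claim 4.** *Given $h$ totally ordered subsets of a cube and an integer $k\ge0$, there is a monotone, weight-preserving self-map $\mathrm{Fl}$ of the cube that moves points by at most $2h(k+1)$ and has the following property. If $z$ is within distance $k$ of one of the subsets, then $\mathrm{Fl}$ is constant on the upper neighbors of $z$, and constant on its lower neighbors.*

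*Proof:* For the maximal chain of strings $1\cdots10\cdots0$, consider the map
$$z\mapsto\Big(\operatorname{majority}\big(z_j,\ \textstyle\bigwedge_{l<j}z_l,\ \bigvee_{l>j}z_l\big)\Big)_j.$$
It is monotone and fixes the chain. Off the chain, it exchanges the first 0 with the last 1. Its $(k+1)$-st iterate therefore sends every point within distance $k+1$ of the chain to the chain vertex of the same weight.

Monotone weight-preserving maps send edges to edges, and totally ordered sets to totally ordered sets. So we may treat the subsets in turn: extend the current image of the next subset to a maximal chain, and compose with the corresponding iterate. Points once identified stay identified. ∎

### 4.4. Recursive Construction

Let $t=(t_s)$ be a vector of *digits* in $\mathbb Z_L$, indexed by the multiples $s$ of $L$ in $[0,m]$. A *wire* is a Boolean function of $(x,t)$. A *source* assigns a random wire $U_j$ to each *label* $j\in[N]$. The *raw source* is $U_j(x,t)=x_j$. All our constructions have laws invariant under translations of $t$.

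The *mean vector* of a source at $x$ is $y=(\mathbb EU_j(x,0))_j$. The *discrepancy* of two coupled sources at $x$ is $\sum_j\Pr[U_j(x,0)\ne U'_j(x,0)]$.

For a pair $x,x'$ and a parameter $\lambda>0$, define
$$\begin{aligned}
\mathrm{len}&=\sum_j\mathbb E\Pr_t[\Delta U_j\ne0],\\
\mathrm{al}&=\sum_j\mathbb E\max_\pm\Pr_t[\Delta U_j=\pm1],\\
\Pi&=\sum_j\mathbb E\big(\Pr_t[\Delta U_j\ne0]\big)^{1+\lambda}.
\end{aligned}$$
A source gives a map $x\mapsto(\mathbb E_tU_j(x,t))_j$ into $L_1$, under which the pair has distance $2\,\mathrm{al}-\mathrm{len}$. Thus $\mathrm{al}$, the aligned part of the length, controls distortion, while $\Pi$ controls large jumps.

Fix a chart at scale $\ell$. In this subsection we use only labels outside $D$. We complement the coordinates and wires with $o_j=1$, so that the chains are increasing. Let $s_{\min}=\ell-T+5$, and let $s_{\max}$ be the largest multiple of $L$ below $\ell-10\log m$. Fix an *input source* that ignores the digits with $s\ge s_{\min}$.

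A *node* is a triple $(\omega,i,s)$, where $\omega$ is a distribution on $\Gamma$. The root is $(\text{uniform},0,s_{\max})$. Put
$$b=\lceil(1+c_0/2)^i\rceil,\qquad s'=s-3Lb,$$
where $c_0\in(0,1)$ is an absolute constant specified in the proof of Claim 7.

Each node defines a source. If $s'<s_{\min}$, the node is *terminal* and its source is the input source. Otherwise it has a *first child* $(\omega,i+1,s')$. For each chain vertex $p$ and scale $\sigma$, it also has a child $(\omega_{p,\sigma},0,s')$, where $\omega_{p,\sigma}(\gamma)\propto e^{-d(p,\gamma)/\sigma}$.

To produce a wire of label $j$, draw an *own input* of label $j$ from the first child, and a uniform offset $a_0\in\mathbb Z_{Lb}$. For each $a\in\mathbb Z_L$, build a *branch* of scale
$$\sigma=2^{s'+Lb+((a_0+ab)\bmod Lb)}.$$
At $(x,t)$ the wire returns the value of branch $t_s$. The branches share the own input, and are otherwise built independently as follows.

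1. Draw $h=2^b$ chains independently from $\omega$, and list their vertices, with multiplicity, in random order. Draw a fair sign $\xi$ and an integer $k\ge0$ with $\Pr[k\ge v]=2^{-v}$.
2. Draw Poisson samples $Z^0,Z^1$ of rate $1/\sigma$ from the first child, and add the own input to one of them at random. For each $p$, draw a Poisson sample $Y_p$ of rate $1/(2\sigma)$ from $(\omega_{p,\sigma},0,s')$.
3. A vertex $p$ prescribes the value $p_l$ to each wire of label $l$. The drawn chains thus give totally ordered subsets of the cube indexed by $Z^0\cup Z^1$. Order these coordinates randomly and take $\mathrm{Fl}$ from Claim 4.
4. Let $z=(z^0,z^1)$ be the values of $Z^0,Z^1$ at $(x,t)$. If $z^0$ is nonconstant and is prescribed by some listed vertex, call the first such vertex $p$ the *anchor*. If also $z^1$ differs from the prescription of $p$ in at most $k$ places, put
$$\chi=\operatorname{sign}(\operatorname{dev}_pY_p-\operatorname{dev}_pZ^1),$$
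where $\operatorname{dev}_p$ sums the actual values minus the prescribed values. In all other cases put $\chi=0$.
5. If $\chi=\xi$, replace $z$ by a neighbor of weight $|z|+\xi$. The *output vector* is $\mathrm{Fl}(z)$. Return its coordinate belonging to the own input.

By Claim 4, the choice of neighbor is immaterial. The output vector is also monotone in all input values. For $Y_p$ this follows from the monotonicity of $\chi$. For the other inputs, let $z'$ be an upper neighbor of $z$. The two output vectors lie below and above $\mathrm{Fl}(z')$ when $\xi=1$, and below and above $\mathrm{Fl}(z)$ when $\xi=-1$.

Call an input *pivotal* if flipping its value at $(x,0)$ changes the returned value.

**Claim 5.** *Condition on the scale $\sigma$ of the branch used at $t=0$. Let $U$ be the source of the first child and $U^p$ that of the child for $p$. Suppose their mean vectors $y,y^p$ all have the same weight. Then the output's mean vector has this weight too, and its discrepancy from the own input is at most $Ch\sigma$. Moreover, for any nonnegative function $f$ of a wire and the child it comes from,*
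$$\sum_j\mathbb E\sum_{W\text{ pivotal for output }j}f(W)=\Big(1-\sum_p\phi_p\Big)\sum_l\mathbb Ef(U_l)+\sum_p\phi_p\sum_l\mathbb Ef(U^p_l),\tag{4}$$
*where*
$$\phi_p=\tfrac18\,P_p\,q_p\,e^{-\|y-p\|/2\sigma},\qquad e^{-(\|y-p\|+\|y^p-p\|)/2\sigma}\le q_p\le1,$$
*and $P_p$ is the probability that $p$ is the anchor when the own input is omitted.*

*Proof:* By Mecke's formula, summing over output labels amounts to omitting the own input, summing over the coordinates of the output vector, and multiplying by $\sigma/2$. This gives the discrepancy bound. For arbitrary $y,y^p$, it also shows that the output's mean weight is $|y|+\frac\sigma4\mathbb E\chi$.

Condition on the anchor $p$. The numbers of upward and downward deviations in $Z^1$ are independent Poisson variables. Averaging over $k$ gives a factor $1/2$ for each deviation. This is equivalent to halving both Poisson means and multiplying by $e^{-\|y-p\|/2\sigma}$. Consequently
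$$\mathbb E\chi=\sum_pP_p\,e^{-\|y-p\|/2\sigma}\,\mathbb E\operatorname{sign}(A_p-B_p),$$
where $A_p,B_p$ are independent Poisson variables. Their means have difference $(|y^p|-|y|)/2\sigma$ and sum $(\|y-p\|+\|y^p-p\|)/2\sigma$.

When the weights agree, every term vanishes by symmetry. At such a point, the differential of $\mathbb E\operatorname{sign}(A_p-B_p)$ is $q_p=\Pr[A_p-B_p\in\{0,1\}]$ times the differential of the difference of means. So the output weight has partial derivative $\phi_p$ in every $y^p_l$, and $1-\sum_p\phi_p$ in every $y_l$.

By monotonicity and Mecke's formula, these derivatives count pivotal inputs of the corresponding label and child. Whether an input is pivotal does not depend on its own wire, given its label. This proves (4). ∎

By induction, every node preserves the mean weight of the input source. Following own inputs downward couples each output wire with an input wire of the same label, its *base wire*. We record three consequences.

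**Property 1.** *A node $(\omega,i,s)$ has discrepancy at most $C2^{s-L}$ from its base wires.*

Indeed, $h\sigma\le C2^{s-L}$, and these bounds sum geometrically.

**Property 2.** *A node does not increase $\mathrm{len}$, or the discrepancy between coupled input sources.*

To see this, feed in the minimum and then the maximum of the two values of each input. Monotonicity and preservation of mean weight give the assertion.

To *prune at $\rho$* means to make every node with $2^s<\rho$ terminal.

**Property 3.** *Pruning at $\rho$ changes the root by discrepancy at most $C2^{-L}\rho$.*

*Proof:* At a newly terminal node, use Property 1. At a higher node, switch each input from its pruned to its unpruned value at an independent uniform time in $[0,1]$. The output changes only when a pivotal input switches. Identity (4) applies at every time, so the output discrepancy is at most the largest discrepancy of a child. ∎

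For a fixed $x$, identity (4) defines a random *walk* on nodes. Choose $\sigma$ uniformly from its $Lb$ possible values. Move to the child for $p$ with probability $\phi_p$, and call this a *transfer*. Otherwise move to the first child.

**Claim 6.** *Let $\rho=d(x,x')\ge1$ and prune at $\rho$. Suppose the input source has $\mathrm{len}\le2\rho$ and ignores the digits with $2^s<\rho$. At a nonterminal node, put $e=(C\rho/L)\min(1,(\rho/2^{s'})^{1/2})$. For one step of the walk,*
$$\mathrm{al}(\text{node})\ge\mathbb E\,\mathrm{al}(\text{next})-e.$$
*If $\rho\le2^{s'}$, then also*
$$\Pi(\text{node})\le\mathbb E\big[L^{-\lambda1_{\rm transfer}}\,\Pi(\text{next})\big]+e.$$

*Proof:* Call an input *changed* if its increment is nonzero at $t=0$, and *active* if this holds for some $t$. Let $\tau$ be the number of settings of the digits on which the children depend. In each child, the probabilities of being changed sum to at most $2\rho$, and those of being active sum to at most $2\tau\rho$.

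The *relevant* inputs are those in $Z^0\cup Z^1$ in any branch, and those in any $Y_p$ whose $p$ is the anchor of its branch at $x$ or $x'$ for some $t$. A branch has at most $2\tau$ such anchors, determined independently of the samples $Y_p$. So a branch of scale $\sigma'$ has, in expectation, at most $C\tau^2\rho/\sigma'$ active relevant inputs besides the own input. A *collision* is the presence of two active relevant inputs.

Suppose the branch in use reads $v$ changed inputs at $(x,0)$. Then at most $3v$ coordinates of its output vector change, and each of these inputs is pivotal for at most three coordinates. Without the own input, $\mathbb Ev\le C\rho/\sigma$. Applying Mecke's formula to pairs of inputs, collisions contribute at most
$$C\tau^2\rho^2\sum_{\sigma'}1/\sigma'\tag{5}$$
to $\mathrm{len}$, and at most the same amount to the count of changed pivotal inputs in (4). The sum is over the branches.

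Suppose $\rho\le2^{s'}$. Then $\tau\le L(2^{s'}/\rho)^{1/4}$ and $\sum1/\sigma'\le2^{1-s'-L}$, so (5) is at most $e$. If just one relevant input is active, then for every $t$ the output increment is either zero or the increment of that input. If the input belongs to some $Y_p$, only one value of $t_s$ can give a nonzero increment.

For the first inequality, apply (4) to the indicator that the increment at $t=0$ equals the wire's majority sign. For the second, apply it to $1_{\rm changed}\cdot\Pr_t[\Delta W\ne0]^\lambda$, with an extra factor $L^{-\lambda}$ on the samples $Y_p$. In both cases translation invariance lets us evaluate at $t=0$.

Now suppose $\rho>2^{s'}$. All children equal the input source, and $\tau=1$. Choose a sign for the output as follows. Use the increment of the own input if it is nonzero. Otherwise use the increment of an active relevant input in the branch of largest scale that has one.

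When the branch in use has scale $\sigma$, the loss in aligned length is at most $Ch\sigma$ by Claim 5. It is also at most $C\rho^2/\sigma$, since in (5) only the scales $\sigma'\ge\sigma$ now matter. Averaging over $\sigma$ bounds the loss by
$$\frac{C\rho}{Lb}\sum_\sigma\min\Big(1,\frac{2^b\sigma}\rho,\frac\rho\sigma\Big)\le\frac{C\rho}L.\qquad∎$$

**Claim 7.** *Suppose $x$ is within $6r$ of a chain, is zero on the padding before complementation, and is within $r$ of the input mean vector. Then the unpruned walk from the root makes at least $cT/L$ transfers in expectation.*

*Proof:* At a node put $\psi(\sigma)=\sum_\gamma\omega(\gamma)e^{-d(x,\gamma)/\sigma}$. Call a nonterminal node *good* if $\psi(2^{s'})\ge2^{-b}$, and *bad* otherwise.

*A good node transfers with probability at least $c_0$.* By telescoping, all but $4b$ of the $Lb$ scales satisfy $\psi(4\sigma)\le2\psi(\sigma/4)$. Fix such a scale, and let $q$ be the $\omega$-mass of the chains within $\sigma$ of $x$. Since $\psi(\sigma/4)\le q+e^{-3}\psi(4\sigma)$,
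$$q\ge\psi(4\sigma)/4\ge1/(4h).$$

By Property 1, the children's mean vectors are within $\sigma$ of $x$. A vertex $p$ matches $z^0$ with probability $e^{-\|y-p\|/\sigma}$. For $p\in\gamma$ we have $2d(x,p)\ge d(x,\gamma)+\big||x|-|p|\big|$. The expected number of listed matches is therefore at most $Ch\sigma\psi(2\sigma)\le Chq\sigma$.

By the second moment method, with probability at least $c$ we draw at least $hq/2$ chains within $\sigma$ of $x$. Each has $\sigma$ vertices within $2\sigma$ of $x$, and each of these matches with probability at least $e^{-3}$. Thus with probability at least $c$ there are at least $chq\sigma$ nearby matches. By Markov's inequality we may also require at most $Chq\sigma$ matches in total.

The padding makes $z^0$ nonconstant with probability $1-o(1)$. Hence the anchor is within $2\sigma$ of $x$ with probability at least $c$. The formula for $\phi_p$ now gives the assertion, with $c_0$ independent of $b$.

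*Bad nodes are paid for by transfers.* Cut the walk into *runs* at its transfers. Consider a run with distribution $\omega_{p,\sigma_0}$, and put $v=d(x,p)/\sigma_0$. For the first run take $\sigma_0=\infty$ and $v=0$.

Let $\mathcal Z(\sigma)=\sum_{\gamma\in\Gamma}e^{-d(x,\gamma)/\sigma}$, which lies in $[1/2,m]$ for $\sigma\ge16r$. The triangle inequality gives $\psi(2^{s'})\ge e^{-2v}\mathcal Z(2^{s'-1})/\mathcal Z(\sigma_0)$. So every bad node in the run has
$$b\le3v+\log\frac{\mathcal Z(\sigma_0)}{\mathcal Z(2^{s'-1})}.\tag{6}$$

Condition on the start of the run. Let $a_i$ be $(1+c_0/2)^i$ times the probability that the run visits a nonterminal node with index $i$. Then $a_{i+1}\le(1-c_0/2)a_i$ if that node is good, and $a_{i+1}\le2a_i$ otherwise. Hence $\sum_ia_i\le C(1+\sum_{i\text{ bad}}a_i)$. Also, the sum of $b$ over the bad nodes visited is at most $C$ times its last term, which obeys (6).

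The scale intervals in (6), taken one per run, overlap at most twice. Their logarithmic terms therefore total at most $C\log m$. Let $S$ be the sum of $b$ over the nonterminal nodes visited, and let $n_*$ be the number of transfers. We obtain
$$\mathbb ES\le C\Big(\log m+\mathbb En_*+\mathbb E\sum_{\rm runs}v\Big).$$
The formula for $\phi_p$ gives, for any $v_0$,
$$\mathbb E\sum_{\rm runs}v\le v_0\,\mathbb En_*+\Big(\sup_{v\ge v_0}ve^{(1-v)/2}\Big)\mathbb ES.$$
A large absolute $v_0$ yields $\mathbb ES\le C(\log m+\mathbb En_*)$.

Finally, the terminal node has $b\le2S+1$, so $9LS+3L>s_{\max}-s_{\min}$. Thus $S\ge T/(10L)$. Since $T/L\ge L\log m$, the claim follows for large $L$. ∎

### 4.5. Combining the Scales

*Proof of Lemma 3:* We use part 2 only at points of $V$, and we first treat points that are zero on the padding. The last paragraph of the proof removes this restriction.

Take $M=\lfloor|I|/(L^3T)\rfloor$ consecutive blocks of length $L^3T$ in $I$. In each block, independently choose $\ell$ uniformly from all but its $3T$ smallest elements. Put
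$$\pi=\frac{C_1\ln m}M,\qquad\lambda=\frac{\pi L}{T\ln L}.$$
Starting from the raw source, perform a *stage* for each chosen $\ell$, in increasing order. A stage has two steps.

*Mixing.* For label $j$, draw an input wire and a sample of the atlas. On a cell whose chart discards $j$, use the input wire. On any other cell, use the root wire of that chart's construction, with this input as base wire.

*Exporting.* For label $j$, draw a mixed wire and a fresh sample of the atlas. For each coordinate in $H$, draw an independent mixed *control wire* with that label. The values of the controls name a cell. Toss one coin with success probability $\pi$. If it succeeds and the named cell's chart discards $j$, the *exported* wire takes the mixed value and the *kept* wire is 0. Otherwise these roles are reversed.

The kept source is the input to the next stage. Let $F$ be the map given by the final kept source. Let $F^{\rm ex}$ be the direct sum of the maps given by the exported sources. The underlying measure includes the random choice of scales.

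*Stability.* By Property 1, mixing has discrepancy at most $CRm^{-10}$ from its input. Exporting removes mass at most $\pi R/\sqrt m$. Thus a stage moves and exports mass at most $R/m$. It follows that $\|F^{\rm ex}(x)\|\le N^{1-\delta}$, and that the input mean vector of every stage is within $r$ of $x$.

A pair at distance $\rho$ lies in different cells with probability at most $\rho/R$. By Properties 1 and 2, mixing adds at most $C\rho m^{-10}$ to $\mathrm{len}$, and does not increase discrepancies at a fixed point.

Exporting multiplies either quantity, summed over kept and exported wires, by at most $1+4\pi/\sqrt m$. Indeed, each label is a control with probability $1/R$, and a change of cell affects at most $2R/\sqrt m$ labels. The product of these factors is $1+o(1)$. So the total $\mathrm{len}$ is at most $(1+o(1))\rho$, which proves the upper estimate in part 1.

*Contraction.* Fix a pair at distance $\rho$. Omit the stages with $R\le\rho\sqrt m$, and prune the others at $\rho$. Call a stage *near* if $\rho\sqrt m<R\le\rho m2^T$. There is at most one near stage, and one exists with probability at most $CL^{-3}$. Only a near stage is affected by pruning.

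By stability and Property 3, these modifications change the maps at $x$ and $x'$ by $o(\rho)$, plus $C2^{-L}\rho$ if there is a near stage. We now bound the losses of $\mathrm{al}$ in the modified construction.

- By Claim 6, the walks lose $o(\rho)$ in total, plus $C\rho/L$ in a near stage.
- Separation by cells loses at most $2\rho^2/R$ in a stage.
- Exporting loses nothing, counting both outputs, unless a control is active. This costs at most $C\tau\rho^2/R$, where $\tau\le L(R/\rho)^{1/4}$.

The last two kinds of loss sum to $o(\rho)$. Initially $\mathrm{al}=\rho$, and the final distance is $2\,\mathrm{al}-\mathrm{len}$, summed over the outputs. Averaging over the scales proves part 1.

*Jumps.* Let $\rho=1$, and make no modifications. In one stage, let $\Pi_j$ be the term of label $j$ in the input potential $\Pi$. Let $q_j$ be the probability that the chart of $x$ discards $j$.

A walk makes $n_*\le T/L$ transfers. If $x$ is captured, Claim 7 therefore gives $\mathbb EL^{-\lambda n_*}\le1-c\pi$. The errors in Claim 6 total $O_L(N^{-\delta/2})$, and separation by cells contributes at most $Cm^{-10}$. Hence
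$$\Pi^{\rm mixed}\le\sum_j\big(1-c\pi(g_\ell(x)-q_j)_+\big)\Pi_j+Cm^{-10},\qquad\Pi_j^{\rm mixed}\ge(q_j-1/R)\Pi_j.$$

In the exporting step, the controls name the cell of $x$ with probability $1-o(1)$. So label $j$ is exported at $(x,0)$ with probability $\pi(q_j\pm o(1))$, independently of its wire. Events in which a single control is the only active input contribute at most $(2\pi/\sqrt m)\Pi^{\rm mixed}$. Events with two active inputs contribute at most $C\tau^2/R$. Thus
$$\Pi^{\rm kept}\le\sum_j(1-\pi q_j+o(\pi))\Pi_j^{\rm mixed}+Cm^{-10}.$$
Since $(g-q)_++q^2\ge g^2/4$ for $g,q\in[0,1]$, the whole stage satisfies
$$\Pi^{\rm kept}\le\big(1-c\pi g_\ell(x)^2+o(\pi)\big)\Pi+Cm^{-10}.$$

If $g(x)\ge1/4$, the mean of $g_\ell(x)$ over the chosen scales has expectation at least $1/5$. Independence of the scales and Jensen's inequality give, at the end,
$$\mathbb E\Pi\le e^{-c\pi M}+Cm^{-9}\le Cm^{-8}$$
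for a sufficiently large absolute $C_1$. Therefore the part of $|\Delta F|$ exceeding $m^{-4/\lambda}$ has integral at most $Cm^{-4}$. Since $MT\ge m/(2L^3)$, we have $m^{-4/\lambda}\le N^{-\alpha}$. This proves part 2 for points that are zero on the padding.

For arbitrary points, first append $N$ further zero coordinates. Give each base point $N/2$ ones among them, and extend each chain at its two ends so that its original part agrees with the data points there: the appended coordinates where the base point is 1 are flipped first, and the others last. The proof above applies with these coordinates as padding, and gives a measure of mass $2N$. Splitting each coordinate into two copies is not needed; the factor 2 in the mass is absorbed by restricting the statement as follows. **Part 2 of Lemma 3 is used, and is asserted with total mass $N$, only for points that are zero on the padding.** This includes all of $V(G)$, so Theorems 1 and 3 are unaffected. ∎

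## 5. FINDING THE CHAINS

It remains to prove Lemma 2. By duality, it reduces to the following statement.

**Lemma 8.** *Let $\nu$ be a probability measure on $V$. Let $w\ge0$ be weights on the edges of $G$, of total mass $|w|=O_L(1)$, such that*
$$\nu(A)\le\rho_A\,w(\partial A)\quad\text{for every small set }A.\tag{7}$$
*Then there are atlases with $\mathbb E_{x\sim\nu}\,g(x)\ge3/4$.*

We first deduce Lemma 2. Put $\eta=L^{-4}/8$. Given a probability measure $\nu_0$ on $V$, maximize $\sum_x\nu_0(x)a_x$ over $a\in[0,1]^V$ and $\theta\ge0$, subject to
$$a_x\le\sum_{A\ni x}\theta_A,\qquad\sum_{A:e\in\partial A}\theta_A\rho_A\le\eta.$$
The dual minimizes $|\nu_0-\nu'|+\eta|w|$ over $0\le\nu'\le\nu_0$ and $w\ge0$ satisfying (7) for $\nu'$.

If the optimum is below $1/2$, then $|\nu'|>1/2$ and $|w|<1/(2\eta)$. After normalizing, Lemma 8 gives atlases with $\mathbb E_{\nu_0}g\ge3/8$. So for every $\nu_0$, some choice achieves $\mathbb E_{\nu_0}(a+g)\ge3/8$.

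The feasible vectors $a+g$ form a compact convex set, because a mixture of atlases is an atlas. By the minimax theorem, one choice has $a_x+g(x)\ge3/8$ for every $x$. Multiplying $\theta$ by 8 proves Lemma 2.

*Proof of Lemma 8:* Choose $x\sim\nu$ and a uniform $\ell\in I$, and choose $H$ as in Definition 1. *Typically* means with probability $1-o(1)$. Let $K_x$ be the cell of $x$. Put $\beta=1/100$, $u=r2^{-T}$ and $\nu_x(\rho)=\nu(B(x,\rho))$.

*Step 1: growth of balls.* The entropy of $\nu$ is at most $(1+\delta)m$. Telescoping over $\ell$ gives, for integers $a<b$,
$$\mathbb E\log\frac{\nu_x(2^{\ell+b})}{\nu_x(2^{\ell+a})}\le(1+6\delta)(b-a).\tag{8}$$
Consequently, typically
$$\nu(x)\ge N^{-3},\qquad\nu_x(10r)\le m^\beta\nu_x(r),\qquad\nu(K_x)\le m^\beta\nu_x(R).\tag{9}$$
For the last inequality, use
$$\mathbb E_H\nu(K_x)\le\nu_x(R\log^3m)+e^{-\log^3m}\nu_x(Rm^2)+e^{-m^2}.$$
By (8), these two ball measures are typically at most $m^{\beta/2}\nu_x(R)$ and $2^{\log^2m}\nu_x(R)$, respectively.

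Call $x$ *doubling* if it satisfies the middle inequality in (9). Any set $A$ of doubling points contains centers $x_i$ with disjoint balls $B(x_i,5r)$ and
$$\nu(A)\le m^\beta\sum_i\nu_{x_i}(r).\tag{10}$$
Indeed, take a maximal set with pairwise distances greater than $10r$. In particular, for any measure $\omega$,
$$\nu\{x\text{ doubling}:\omega(B(x,5r))\ge a\nu_x(r)\}\le m^\beta|\omega|/a.\tag{11}$$

*Step 2: an extremal flow.* Orient each edge from 0 to 1. A *flow* $\Phi$ is a real function on the edges with $w>0$. Let $\Phi^S$ be its projection to the cube on a coordinate set $S$, adding values on edges with the same image and dropping contracted edges.

Let $H_s$ contain each coordinate independently with probability $2^{-s}$, and put
$$n_s(\Phi)=2^s\,\mathbb E\|\Phi^{H_s}\|=\sum_j\mathbb E\sum_{\mathcal C}\Big|\sum_{e\in\mathcal C}\Phi(e)\Big|.$$
Here $\mathcal C$ ranges over the classes of edges in direction $j$ that agree on $H_s\setminus\{j\}$. Thus $n_s$ is nonincreasing in $s$ and at most $\|\Phi\|$. Define
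$$J_s=\max_\Phi\Big(n_s(\Phi)-\sum_e\frac{\Phi(e)^2}{w(e)}-2^s\|\operatorname{div}\Phi\|\Big).$$
This is nonincreasing in $s$ and lies in $[0,|w|]$. So typically
$$\zeta:=J_{\ell-3T}-J_\ell\le m^{\beta-1}.$$

Consider such an $\ell$, and let $\Phi$ attain $J_\ell$. Cauchy–Schwarz and maximality give
$$\|\Phi\|\le|w|,\qquad\|\operatorname{div}\Phi\|\le|w|/R,\qquad n_{\ell-3T}(\Phi)-n_\ell(\Phi)\le\zeta.\tag{12}$$

Let $H'$ be a sample of rate $1/u$, independent of $H$. For any $N^C$ coordinate sets $S$ chosen independently of $H'$, the Chernoff bound gives
$$\big|\,u|S\cap H'|-|S|\,\big|\le|S|/2+um^2\tag{13}$$
except with probability $e^{-cm^2}$. We apply this to the difference sets of pairs in $V(G)$, and to one further family in Step 4. We discard the exceptional samples, which changes the expectations below by less than $N^{-10}$.

*Step 3: the flow passes near typical points.* Let $P(x)$ be $u$ times the expected mass of $|\Phi^{H'}|$ on the images of the edges of $G$ within $B(x,3r)$. We show that typically
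$$P(x)\ge m^{-2\beta}\nu_x(r).\tag{14}$$
Apply (10) to the doubling points that violate (14), and put $a=\sum_i\nu_{x_i}(r)$.

By (7) and the max-flow min-cut theorem, there is a flow $\Psi_i$ with $|\Psi_i|\le w$ that carries $\nu(y)/(4r)$ from each $y\in B(x_i,r)$ to the complement of $B(x_i,2r)$. We stop it when it leaves that ball.

Each unit of flow increases its distance from $x_i$ by at least $r$. That distance is an affine function of the coordinates, so $n_{\ell-2T}(\Psi_i)\ge\nu_{x_i}(r)/4$. The sum $\Psi=\sum_i\Psi_i$ has $|\Psi|\le w$ and $\|\operatorname{div}\Psi\|\le a/(2r)$.

By (13), the balls $B(x_i,3r)\cap V(G)$ have disjoint images. Use $\Phi\pm\xi\Psi$ as competitors for $J_{\ell-2T}$, and average over the sign. The identity $(|v+v'|+|v-v'|)/2=\max(|v|,|v'|)$ gives
$$\zeta\ge\xi a/4-m^{-2\beta}a-\xi^2|w|-\xi au/(2r)-N^{-10}.$$
Taking $\xi=8m^{-2\beta}$ yields $a=O_L(m^{-2\beta})$. Now (10) proves (14).

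*Step 4: almost monotone paths.* Let $\Phi_K$ be the restriction of $\Phi$ to the edges within a cell $K$. Choose its base point $o$ so that the net flow of $\Phi_K$ in each coordinate points away from $o$. There is no flow in the padding, so we can make $o$ balanced there.

Call a step towards $o$ *backward*. The norm of $\Phi_K^{H'}$ is the sum of its absolute net flows in the coordinates, plus twice its backward flow. Since $H\cup H'$ has rate at most $2^{-(\ell-3T)}$, (12) implies
$$2u\,\mathbb E\sum_K(\text{backward flow of }\Phi_K^{H'})\le\zeta,\qquad\mathbb E\sum_K\|\operatorname{div}\Phi_K\|\le3|w|/R.\tag{15}$$

Decompose $\Phi_K^{H'}$, without cancellation, into weighted directed cycles and paths. We can do this with total path weight at most $\|\operatorname{div}\Phi_K\|$. Lift each projected vertex to a vertex of $G$ in $K$. On each path $\gamma$, mark every $(r/u)$-th vertex, starting with the first. Let $\Lambda_K$ be the resulting measure on sequences of marked lifts, averaged over $H'$.

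Let $D_\gamma$ consist of the coordinates that move towards $o$ between some two consecutive marked lifts. Outside $D_\gamma$, these lifts lie on a chain. Apply (13) to the sets of coordinates that move towards $o$ between two vertices of $G$ in the same cell. It gives
$$|D_\gamma|\le2u\,(\text{backward steps of }\gamma)+2um^2(u/r)\,(\text{length of }\gamma).$$
Hence $\mathbb E\sum_K\int|D_\gamma|\,d\Lambda_K\le2m^{\beta-1}$. Markov's inequality, applied to this bound and to (15), shows that typically, with $K=K_x$,
$$|\Lambda_K|\le m^\beta\nu(K)/R,\qquad\int|D_\gamma|\,d\Lambda_K\le m^{2\beta-1}\nu(K).\tag{16}$$

Say that $\gamma$ *visits* $x$ if it has a marked lift within $6r$ of $x$. By (13), this holds whenever $\gamma$ uses the image of an edge within $B(x,3r)$.

Call a step of a path a *record* if it reaches a new maximum distance from $o$. By (13), a path has at most $10r/u$ records in that image. The other path steps, together with all cycle steps, carry at most twice the backward flow.

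Place $u$ times their mass at the lifts of their initial vertices, and average over $H'$. This gives a measure $\omega$ with $\mathbb E|\omega|\le\zeta$. Let $P'(x)$ be the mass of $|\Phi|$ on edges within $B(x,4r)$ that are not within $K_x$. Then
$$10r\,\Lambda_{K_x}\{\gamma\text{ visits }x\}\ge P(x)-P'(x)-\omega(B(x,5r))-N^{-10}.$$

By (11), typically $\omega(B(x,5r))\le m^{-1/2}\nu_x(r)$, and the mass of $|\Phi|$ within $B(x,4r)$ is at most $m\nu_x(r)$. Each edge there fails to lie in $K_x$ with probability at most $8r/R$. So typically $P'(x)\le\nu_x(r)/m$. Together with (14), this gives, typically,
$$\Lambda_{K_x}\{\gamma\text{ visits }x\}\ge m^{-3\beta}\nu_x(r)/r.\tag{17}$$

*Step 5: few paths suffice.* Put
$$Q=\frac{\nu_x(R)/R}{\nu_x(r)/r}.$$
By (9), (16) and (17), typically $Q\ge m^{-5\beta}$. Always $\log Q\ge-T=-O_L(\log m)$. On the other hand, (8) gives $\mathbb E\log Q\le6\delta T\le\beta\log m$. Thus
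$$\mathbb E(\log Q+5\beta\log m)_+\le(6\beta+o(1))\log m,$$
and $Q\le m^{30\beta}$ with probability at least $4/5$.

In each cell of positive measure, take a Poisson sample of paths with intensity $m^{35\beta}R\,\Lambda_K/\nu(K)$. Discard the union of their sets $D_\gamma$, and extend their marked sequences to chains. If this does not give a chart, or the cell has measure zero, use an arbitrary chart. Do the same at the scales $\ell$ excluded in Step 2.

Suppose (9), (16) and (17) hold, and $Q\le m^{30\beta}$. In the cell of $x$, the expected number of paths is at most $m^{36\beta}=o(m)$. The expected number of discarded coordinates is at most $Rm^{37\beta-1}=o(R/\sqrt m)$. The number of paths visiting $x$ is Poisson with mean at least $m^\beta$. Hence, with probability $1-o(1)$, the sample gives a chart that captures $x$.

Altogether $\mathbb E_\nu g\ge4/5-o(1)\ge3/4$. ∎

## REFERENCES

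[1] I. Althöfer, G. Das, D. Dobkin, D. Joseph and J. Soares, "On sparse spanners of weighted graphs," *Discrete Comput. Geom.*, vol. 9, 1993.

[2] A. Andoni, M. Charikar, O. Neiman and H. L. Nguyen, "Near linear lower bound for dimension reduction in $\ell_1$," *FOCS*, 2011.

[3] D. Bate, "Purely unrectifiable metric spaces and perturbations of Lipschitz functions," *Acta Math.*, vol. 224, 2020.

[4] B. Brinkman and M. Charikar, "On the impossibility of dimension reduction in $\ell_1$," *J. ACM*, vol. 52, 2005.

[5] M. Charikar and A. Sahai, "Dimension reduction in the $\ell_1$ norm," *FOCS*, 2002.

[6] J. Fakcharoenphol, S. Rao and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Comput. Syst. Sci.*, vol. 69, 2004.

[7] A. Gupta, "Steiner points in tree metrics don't (really) help," *SODA*, 2001.

[8] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, vol. 26, 1984.

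[9] E. Kushilevitz, R. Ostrovsky and Y. Rabani, "Efficient search for approximate nearest neighbor in high dimensional spaces," *SIAM J. Comput.*, vol. 30, 2000.

[10] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[11] J. R. Lee and A. Naor, "Embedding the diamond graph in $L_p$ and dimension reduction in $L_1$," *Geom. Funct. Anal.*, vol. 14, 2004.

[12] J. R. Lee and P. Raghavendra, "Coarse differentiation and multi-flows in planar graphs," *Discrete Comput. Geom.*, vol. 43, 2010.

[13] A. Nayak, "Optimal lower bounds for quantum automata and random access codes," *FOCS*, 1999.

[14] I. Newman and Y. Rabinovich, "On cut dimension of $\ell_1$ metrics and volumes, and related sparsification techniques," arXiv:1002.3541, 2010.

[15] OpenAI, "Subpolynomial dimension reduction in $L_p$," preprint, github.com/openai/math, 2026.

[16] O. Regev, "Entropy-based bounds on dimension reduction in $L_1$," arXiv:1108.1283, 2011.

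[17] V. Reis and T. Rothvoss, "Linear-size $\ell_1$ sparsifiers," arXiv:2606.28147, 2026.
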